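# Bootstrap Confidence Intervals for Private Linear Regression up to a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much privacy noise bootstrap inference from perturbed regression statistics can tolerate. The answer depends on one number, $\rho=\tau^2\operatorname{tr}(X^TX)^{-2}$, where $\tau^2$ is the variance of the noise added to each entry of $X^TX$. We give a tuning-free correction of the hybrid bootstrap of Ferrando, Wang and Sheldon. It is consistent whenever $\rho$ stays below one and $\tau$ is small relative to the smallest eigenvalue of $X^TX$. The noise may be Laplace or Gaussian, the dimension and condition number may grow, and the limit law need not be normal. The original bootstrap can have vanishing coverage even when $\rho\to0$. We also show that the constant one is sharp: from there on, no post-processing of the two perturbed statistics attains the parametric rate.

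## 1 Introduction

A common way to make a regression private is to publish noisy versions of $X^TX$ and $X^T\mathbf y$.

We study confidence intervals computed from such a release. Ferrando, Wang and Sheldon (2022), henceforth FWS, introduced a hybrid parametric bootstrap for this purpose and proved that it is consistent (their Theorem 3). They fix the dimension $p$ and the privacy budget, so the privacy noise disappears in the limit. Later work allows noise as large as the sampling error, still in fixed dimension (Wang, Chang and Awan, 2025; Asiaee and Pal, 2026). When $p$ grows, inverting the noisy matrix creates a bias that can exceed the standard error, and the matrix may fail to be positive definite.

We first introduce a corrected bootstrap. We then find the law of its privacy error for an arbitrary data set (Theorem 1) and deduce consistency for regression throughout the range $\rho<1$ (Theorem 2). This contains the regression theorem of FWS. A lower bound shows that the range cannot be enlarged, and that with Gaussian noise the variance we obtain is optimal (Theorem 3). The method also applies to the Gaussian exponential family with unknown precision matrix.

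There are two limitations. Like the theory of FWS, ours concerns unclipped statistics, so it covers clipping only when clipping is inactive with probability tending to one. Also, the argument uses the structure of matrix inversion, and we do not extend it to general exponential families.

## 2 Background

**Definition 1** (Dwork et al., 2006). A mechanism is $\epsilon$-differentially private if changing one record changes the probability of each output event by a factor of at most $e^\epsilon$.

For sums of bounded terms, this is achieved by adding Laplace noise proportional to the $L_1$ sensitivity. Gaussian noise gives the usual relaxed guarantees. We treat both. Let $\xi$ be either Laplace or normal, with mean zero and variance one, and let $\kappa$ be its fourth cumulant, $3$ or $0$ respectively.

An index $e$ is either a *pair* $(i,j)$ with $i\le j\le p$ or a *single* $i\le p$. For a pair, $E_e$ is the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. For an array $z=(z_e)$ and noise scales $\tau>0$, $\nu\ge0$, put
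$$V(z)=\tau\sum_{i\le j}z_{ij}E_{ij},\qquad w(z)=\nu\,(z_1,\dots,z_p)^T .$$

**Definition 2** (Sufficient statistic perturbation, SSP). Given a positive definite matrix $G$ and a vector $b$, the release is $\hat G=G+V(\xi)$ and $\hat b=b+w(\xi)$, where the $\xi_e$ are independent copies of $\xi$.

Fix a contrast $a\ne0$ and write $H=G^{-1}$, $h=Ha$ and $m=Hb$. The derivative of $a^T\hat G^{-1}\hat b$ with respect to the noise array at zero is $c(h,m)$, where
$$c_{ij}(h,m)=-\tau h^TE_{ij}m,\qquad c_i(h,m)=\nu h_i .$$
Define also
$$S(h,m)=\tau^2\big(\|h\|^2\|m\|^2+(h^Tm)^2\big)+\nu^2\|h\|^2,\qquad D(h,m)=\tau^2\sum_ih_i^2m_i^2 .$$
Then $\|c\|^2=S-D\ge S/2$. Unmarked norms are Euclidean for vectors and arrays, and operator norms for matrices.

For $v\ge\|c\|^2$, let $\mathcal L(c,v)$ be the law of $\sum_ec_e\xi_e$ plus an independent $\mathcal N(0,v-\|c\|^2)$ variable. With Gaussian noise this is $\mathcal N(0,v)$.

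## 3 Corrected Hybrid Bootstrap

**Algorithm 1.** The inputs are $\hat G,\hat b,\tau,\nu,a$ and a rule giving an estimate $\hat s_0^2$ of the non-private sampling variance.

1. Solve $\hat\lambda=\tau^2\operatorname{tr}(\hat G+\hat\lambda I)^{-1}$ over $\hat\lambda>-\lambda_{\min}(\hat G)$. Set $\hat R=(\hat G+\hat\lambda I)^{-1}$, $\hat\beta=\hat R\hat b$ and $\hat h=\hat Ra$.
2. Set
$$\hat v=\Big[\frac{S(\hat h,\hat\beta)}{1+\tau^2\operatorname{tr}\hat R^2}-D(\hat h,\hat\beta)\Big(1-\kappa\tau^2\sum_j\hat R_{jj}^2\Big)\Big]_+ .$$
3. Set $c^*_e=(|c_e(\hat h,\hat\beta)|-\hat t)_+$, where $\hat t\ge0$ is the smallest number for which $\|c^*\|^2\le\hat v$.
4. Draw bootstrap errors from $\mathcal L(c^*,\hat v+\hat s_0^2)$, and let $\hat q$ be their $1-\alpha/2$ quantile.
5. Return $[a^T\hat\beta-\hat q,\ a^T\hat\beta+\hat q]$.

The algorithm is post-processing. It needs one eigendecomposition and $O(p^2)$ operations per replicate. As usual, we analyze the exact bootstrap quantile.

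### 3.1 Confidence Intervals and Bias Correction

The function $\lambda-\tau^2\operatorname{tr}(\hat G+\lambda I)^{-1}$ increases from $-\infty$ to $\infty$ on the range in Step 1. Thus $\hat\lambda$ exists and is unique, even when $\hat G$ is indefinite. This ridge removes the bias of inversion.

The vectors $\hat h$ and $\hat\beta$ are accurate in each coordinate, but their many small errors inflate their norms. Step 2 corrects the variance for this inflation. Step 3 retains the large coefficients, which determine the non-normal part of the error.

### 3.2 Comparison with the Original Bootstrap

FWS use the estimator $\hat G^{-1}\hat b$ and the replicates $(\hat G+V^*)^{-1}(\hat b+Z^*+w^*)$. Here $V^*,w^*$ are fresh privacy noise and $Z^*\sim\mathcal N(0,\hat\sigma^2\hat G)$.

**Proposition 1.** In the regression model of Section 5, let $G=nI$, let $a=\beta$ be the first basis vector, and let $p\to\infty$. Suppose $\sigma$ is fixed, $\hat\sigma^2=O_P(1)$ and $\nu=O(\tau)$. Put $\rho=\tau^2p/n^2$.

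(a) If $n^{-1/2}+\tau/n\ll\rho\ll1$, the coverage of the FWS percentile interval tends to zero.

(b) If $\rho$ has a limit in $(0,1/8)$, the coverages of both the percentile and the pivotal interval tend to zero.

With bounded coordinates and a fixed budget, the Laplace mechanism has $\tau\asymp p^2$. The percentile interval then fails for $n^{1/3}\ll p\ll n^{2/5}$. For the Gaussian mechanism, $\tau\asymp p$ and it fails for $n^{1/2}\ll p\ll n^{2/3}$. Algorithm 1 is consistent in these ranges and beyond. In this example its range includes $1/4<\rho<1$, where $\hat G$ is indefinite with probability tending to one.

## 4 Bootstrap Theory

All quantities, including $p,G,b,a,\tau,\nu$, may depend on $n$. Write $d_K$ for the Kolmogorov distance.

### 4.1 Consistency

**Definition 3.** A bootstrap is *consistent with reference laws* $\mathcal L_n$ if these laws are nonrandom, continuous and symmetric, and both the law of the estimation error and the bootstrap law are within $o_P(1)$ of $\mathcal L_n$ in $d_K$.

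In that case the distribution function of $\mathcal L_n$ at $\hat q$ tends to $1-\alpha/2$ in probability, so the coverage tends to $1-\alpha$.

### 4.2 The Privacy Error

Our only assumption on $G$ is
$$\eta:=\tau\|H\|\to0,\qquad \rho:=\tau^2\operatorname{tr}H^2\ \text{ satisfies }\ \limsup\rho<1. \tag{A}$$
Define
$$v(h,m)=\frac{S(h,m)}{1-\rho}-D(h,m)\Big(1-\kappa\tau^2\sum_jH_{jj}^2\Big).$$

**Theorem 1.** Let $G,b,a$ be deterministic with $(b,\nu)\neq0$, and assume (A). Write $c=c(h,m)$ and $v=v(h,m)$.

(a) The law of $a^T\hat\beta-a^Tm$ is within $o(1)$ of $\mathcal L(c,v)$ in $d_K$.

(b) $\hat v/v\to1$ and $\max_e\big|c_e^*-|c_e|\big|/\sqrt v\to0$ in probability.

(c) $a^T\hat Ra/a^THa\to1$ in probability, and
$$\hat b^T\hat R\hat b-\nu^2\operatorname{tr}\hat R=b^THb+O_P(\tau\|m\|^2+\nu^2/\tau).$$

Proofs are in the appendices. The idea is to add the noise gradually, as a Lévy process, while increasing the ridge at a rate that makes the inverse matrix nearly a martingale.

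## 5 Applications

**Linear regression.** Let $\mathbf y=X\beta+\mathbf u$, where $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $\mathbf x_i^T$. The variables $u_i/\sigma$ are i.i.d. from a fixed law with mean zero and variance one. Take $G=X^TX$, $b=X^T\mathbf y$ and $\nu>0$.

**Theorem 2.** Assume (A), $\max_i(\mathbf x_i^Th)^2/a^THa\to0$, and $\hat\sigma^2/\sigma^2\to1$ in probability. Then Algorithm 1 with $\hat s_0^2=\hat\sigma^2a^T\hat Ra$ is consistent for $a^T\beta$, with reference laws $\mathcal L(c(h,\beta),s^2)$, where
$$s^2=\sigma^2a^THa+v(h,\beta)+\frac{\sigma^2\tau^2\|h\|^2\operatorname{tr}H}{1-\rho}.$$

Suppose that $\mathbf y^T\mathbf y+\zeta$ is also released, with centered noise $\zeta$. If $\limsup p/n<1$ and $\tau\|\beta\|^2+\nu^2/\tau+\operatorname{sd}(\zeta)=o(n\sigma^2)$, one may take
$$\hat\sigma^2=\big[\mathbf y^T\mathbf y+\zeta-\hat b^T\hat R\hat b+\nu^2\operatorname{tr}\hat R\big]_+\big/(n-p).$$

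The condition on the rows is the usual one for asymptotic normality of non-private least squares. The privacy error may dominate the sampling error by any factor, and $\hat\beta$ need not be consistent in Euclidean norm.

Random designs are covered by conditioning. In the setting of FWS, $p,\tau,\nu$ are fixed and $G/n\to Q\succ0$, so the design conditions hold almost surely. There the ridge changes the estimator by $O_P(1/n)$, and both bootstraps equal their normal component up to $O_P(1/n)$. This recovers their Theorem 3.

**Limits of inference from SSP.** The next result applies to both noise laws. Put $\ell_0^2=\|\beta\|^2+\nu^2/\tau^2$. For a fixed $\vartheta>0$, however small, let $\mathcal U$ be the set of pairs $(X',\beta')$ with
$$\|X'^TX'-G\|\le\vartheta\|G\|,\qquad\|\beta'-\beta\|\le\vartheta\ell_0 .$$
The noise scales are the same throughout $\mathcal U$. Evaluate $S$, $c$ and $v$ at $(h,\beta)$.

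**Theorem 3.** Suppose the errors are normal, $p\to\infty$, the condition number of $G$ is bounded, $\sigma^2\operatorname{tr}H=o(\ell_0^2)$, and $\rho\to\rho_\infty\in(0,\infty)$. Let $\hat\psi$ be any randomized function of $(\hat G,\hat b)$, which may depend on $G,\beta,\sigma$. Fix $x>0$.

(a) If $\rho_\infty\ge1$, then $\sup_{\mathcal U}\mathbb P\big(|\hat\psi-a^T\beta'|>x\sqrt S\big)\to1$.

(b) If $\rho_\infty<1$, then
$$\liminf_n\ \sup_{\mathcal U}\mathbb P\big(|\hat\psi-a^T\beta'|>x\sqrt{v_0}\big)\ge2\Phi(-x).$$
Here $v_0=v$ if the noise is Gaussian or $\|c\|_\infty=o(\sqrt S)$. In all cases one may take $v_0=S\rho/(1-\rho)$.

Below the threshold these assumptions give $s^2\sim v\asymp S$, so our intervals have length of order $\sqrt S$. At or above it, applying (a) to the midpoint shows that no interval with uniform coverage on $\mathcal U$ has length uniformly of this order.

When $v_0=v$, part (b) matches the normal limit in Theorem 2 exactly. In the remaining Laplace cases $0\le v-v_0\le2S$, so $v/v_0\to1$ as $\rho\uparrow1$. The theorem concerns the pair $(\hat G,\hat b)$ and does not restrict other releases.

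**Gaussian exponential family.** Let $\mathbf x_i\sim\mathcal N(0,\Omega^{-1})$ be i.i.d., with sufficient statistic $G=\sum_i\mathbf x_i\mathbf x_i^T$. The target is $a^T\Omega a'$ for nonzero $a,a'$, for example an entry of the precision matrix.

**Corollary 1.** Suppose $\Omega$ has bounded condition number, $p/n\to0$, and (A) holds with $\Omega/n$ in place of $H$. Then Algorithm 1 is consistent for $a^T\Omega a'$ when run with $\hat b=(n-p)a'$, $\nu=0$ and
$$\hat s_0^2=(n-p)\big[(a^T\hat Ra)(a'^T\hat Ra')+(a^T\hat Ra')^2\big].$$

## 6 Related Work

The closest successor to FWS is Wang, Chang and Awan (2025). They combine the bootstrap with indirect inference and obtain consistency and optimal variance in fixed dimension. They handle clipping, which we do not. Asiaee and Pal (2026) give noise-adjusted intervals for fixed-dimensional exponential families. Awan and Wang (2025) obtain conservative finite-sample coverage by simulation, without a theory of length. Sheffet (2017) gives finite-sample regression intervals, and Wang (2018) chooses an SSP ridge for estimation accuracy. We know of no earlier bootstrap consistency theorem for SSP with $\rho$ bounded away from zero.

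Other work changes the mechanism (Chadha, Duchi and Kuditipudi, 2024; Chang et al., 2026). In particular, private gradient descent works with $n$ nearly linear in $p$ and gives intervals for the empirical minimizer (Brown et al., 2024). It requires repeated access to the data.

Several ingredients come from random matrix theory. The ridge equation inverts the subordination relation of Pastur (1972) and Biane (1997), in the manner of Girko's (1995) G-estimators. In that theory, $\rho<1$ is the condition for the shifted point to lie outside the limiting spectrum. Etter and Ying (2021) and Lolas and Ying (2021) correct noisy inverses to reduce error in norm.

For $G$ proportional to the identity, limits consisting of a linear term plus a normal term with a fourth-cumulant correction are known (Capitaine, Donati-Martin and Féral, 2012; Pizzo, Renfrew and Soshnikov, 2012; Knowles and Yin, 2013). Our proof adapts the random characteristics of von Soosten and Warzel (2019) to jump processes and arbitrary $G$. The lower bound uses the standard second-moment method for mixtures.

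## 7 Conclusion

After a ridge correction and a variance correction, the hybrid bootstrap remains consistent when the privacy noise is comparable to the Gram matrix itself. It does so throughout $\rho<1$. For well-conditioned designs, this is the entire range in which the perturbed statistics support inference at the parametric rate.

## References

- Asiaee, A. and Pal, S. (2026). Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.
- Awan, J. and Wang, Z. (2025). Simulation-based, finite-sample inference for privatized data. *JASA*.
- Bai, Z. D. and Yin, Y. Q. (1988). Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.*
- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- Brown, G., Dvijotham, K., Evans, G., Liu, D., Smith, A. and Thakurta, A. (2024). Private gradient descent for linear regression. arXiv:2402.13531.
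- Capitaine, M., Donati-Martin, C. and Féral, D. (2012). Central limit theorems for eigenvalues of deformations of Wigner matrices. *Ann. IHP Probab. Stat.*
- Chadha, K., Duchi, J. and Kuditipudi, R. (2024). Resampling methods for private statistical inference. arXiv:2402.07131.
- Chang, J., Yang, L., Zha, M. and Zhou, W.-X. (2026). Adapting to noise tails in private linear regression. arXiv:2603.07505.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Etter, P. and Ying, L. (2021). Operator shifting for general noisy matrix systems. arXiv:2104.11294.
- Ferrando, C., Wang, S. and Sheldon, D. (2022). Parametric bootstrap for differentially private confidence intervals. *AISTATS*; arXiv:2006.07749.
- Girko, V. L. (1995). *Statistical Analysis of Observations of Increasing Dimension*. Kluwer.
- Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*
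- Lolas, P. and Ying, L. (2021). Shrinkage estimation of functions of large noisy symmetric matrices. arXiv:2106.05183.
- Pastur, L. (1972). On the spectrum of random matrices. *Theoret. Math. Phys.*
- Pizzo, A., Renfrew, D. and Soshnikov, A. (2012). Fluctuations of matrix entries of regular functions of Wigner matrices. *J. Stat. Phys.*
- Sheffet, O. (2017). Differentially private ordinary least squares. *ICML*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. arXiv:1906.10677.
- Wang, Y.-X. (2018). Revisiting differentially private linear regression. *UAI*.
- Wang, Z., Chang, A. and Awan, J. (2025). Optimal debiased inference on privatized data via indirect estimation and parametric bootstrap. arXiv:2507.10746.

## Appendix A: Preliminaries

Direct expansion gives, for any square matrix $A$,
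$$\sum_{\text{pairs}}E_eAE_e=(\operatorname{tr}A)I+A^T-\operatorname{diag}A, \tag{1}$$
and
$$\langle c(h,m),c(h',m')\rangle=\tau^2\Big[(h^Th')(m^Tm')+(h^Tm')(h'^Tm)-\sum_ih_ih_i'm_im_i'\Big]+\nu^2h^Th'. \tag{2}$$
Also $\sum_e(\operatorname{tr}AE_e)^2\le2\|A\|_F^2$.

We use the theorem of Bai and Yin (1988) in this form. If a symmetric matrix has i.i.d. upper-triangular entries from a fixed centered law with variance $T$ and finite fourth moment, its norm is $(2+o_P(1))\sqrt{Tp}$ as $p\to\infty$.

Let $\varphi(x)=x^2/2+\log\mathbb Ee^{ix\xi}$. This is zero for Gaussian noise and $x^2/2-\log(1+x^2/2)$ for Laplace noise. The characteristic function of $\mathcal L(c,v)$ is
$$\exp\Big\{-\omega^2v/2+\sum_e\varphi(\omega c_e)\Big\}.$$

**Lemma 1.** (a) If $\|c\|,\|c'\|,|\omega|$ are bounded, then $\sum_e|\varphi(\omega c_e)-\varphi(\omega c_e')|\lesssim\max_e\big||c_e|-|c'_e|\big|$.

(b) Suppose the characteristic functions of laws $Q_n$ and $\mathcal L(c_n,1)$ differ by $o(1)$ pointwise. Then they do so locally uniformly, and $d_K(Q_n,\mathcal L(c_n,1))\to0$.

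*Proof.* Part (a) holds because $\varphi$ is even and $|\varphi'(x)|\le|x|^3/2$. For (b), the laws $\mathcal L(c_n,1)$ are log-concave with variance one, so they are tight and have uniformly bounded densities. Every subsequence has a further subsequence along which they converge to a continuous law. Along it, $Q_n$ has the same limit by Lévy's theorem, and both claims follow. ∎

## Appendix B: The Noise Flow

Divide $G,b,V,w$ by $\tau$, and rescale $a$ and $(b,\nu)$. We may then assume
$$\tau=1,\qquad\|h\|=1,\qquad\|m\|^2+\nu^2=1, \tag{3}$$
so that $1\le S\le2$.

The law of $\xi$ is the time-one law of a Lévy process. This is Brownian motion in the Gaussian case. In the Laplace case it is the pure-jump process with Lévy measure $\Pi(du)=|u|^{-1}e^{-\sqrt2|u|}du$, which satisfies $\int u^2\Pi=1$ and $\int u^4\Pi=\kappa$. We write formulas for the jump case. In the Gaussian case, Itô's formula gives the same formulas with $\int f\,d\Pi$ read as $f''(0)/2$.

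Take finitely many independent arrays of independent copies of this process, each array run at a fixed speed. A *driver* $z$ is a fixed linear combination of these arrays. Write $[z,z']$ for the covariance of $z_e$ and $z_e'$ at time one. The *flow* of $z$ is
$$R_t=(G+V(z_t)+\lambda_tI)^{-1},\qquad\lambda_t=[z,z]\int_0^t\operatorname{tr}R_s\,ds,$$
$$h_t=R_ta,\qquad m_t=R_t(b+w(z_t)),\qquad F_t=a^Tm_t,\qquad c_t=c(h_t,m_t).$$
It is defined as long as the matrix being inverted is positive definite.

**Lemma 2.** Suppose $\eta\to0$ and $\rho=O(1)$. Fix finitely many drivers, each with $\limsup[z,z]\rho<1$. With probability tending to one their flows exist on $[0,1]$. For any two of them, possibly equal, put $r=[z,z']$ and $f_t=(1-r\rho t)^{-1}$. Uniformly in $t$:

(i) $\|R_t\|$, $\operatorname{tr}(R_t-H)$, $\|\operatorname{diag}(R_t-H)\|_F$, $\|h_t-h\|_\infty$ and $\|m_t-m\|_\infty$ are $o_P(1)$.

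(ii) Up to $o_P(1)$,
$$\operatorname{tr}R_tR_t'=\rho f_t,\qquad h_t^Th_t'=f_t,\qquad h_t^Tm_t'=(h^Tm)f_t,\qquad m_t^Tm_t'+\nu^2=f_t .$$

(iii) $\langle c_t,c_t'\rangle=Sf_t^2-D+o_P(1)$.

*Proof.* **Stopping.** Write $R=R_t$, and let $\mathbf e_i$ be the basis vectors. With sums over the flows, define
$$\delta^4=\sum\operatorname{tr}R^4,\qquad d_i=\sum\|R\mathbf e_i\|,\qquad g_i=d_i+\sum(|h_{t,i}|+|m_{t,i}|).$$
For a pair $e=(i,j)$ put
$$k_e=\sqrt{d_id_j},\qquad B_e=d_ig_j+d_jg_i,\qquad C_e=d_ig_j^2+d_jg_i^2 .$$
For a single put $B_i=d_i$ and $k_i=C_i=0$. A jump is *large* if it moves some driver's coordinate $e$ by more than $1/(4k_e)$.

Choose a constant $K$ exceeding all the right sides in (ii) by at least one. Stop all flows when $\delta^4>\eta$, when some $\operatorname{tr}R^2$, $\|h_t\|^2$ or $\|m_t\|^2$ exceeds $K$, or when a large jump arrives. A large jump is not performed. Before stopping,
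$$\|d\|+\|g\|\lesssim1,\quad\|d\|_4\lesssim\delta,\quad\sum_e(B_e^2+C_e^2)\lesssim1,\quad\max_e(k_e+B_e+C_e)\lesssim\delta\le\eta^{1/4}. \tag{4}$$
By the sixth moment of $\Pi$, large jumps arrive at rate $O(\sum_ek_e^6)=O(\delta^2)$. They therefore cause the stop with probability $o(1)$.

For a function $U$ of the flows, let $\mathcal AU$ be its drift, and let $\Gamma U=\sum_e\int\|\Delta U\|^2\Pi(du)$ be its variance rate, with the Frobenius norm for matrices. Integrals run over jumps that are not large, a set symmetric in $u$. Omitting the large jumps changes each moment of $\Pi$ by $O(k_e^2)$.

We display the calculations for one array at unit speed. For general drivers, sum over the arrays and multiply $u$ by their coefficients. This changes bounds by constants and multiplies the leading quadratic terms by $[z,z]$, or by $r$ for two flows.

**One jump.** For a pair $e$, let $P=R^{1/2}E_eR^{1/2}$, so that $\|P\|\le2k_e$. Write $N_e(M)=E_eR^{1/2}MR^{1/2}E_e$. A jump $u$ that is not large has $\|uP\|\le1/2$. It preserves positive definiteness, and
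$$\Delta R=-uRE_eR+u^2R\,N_e\big((I+uP)^{-1}\big)R. \tag{5}$$
We have $\|R^{1/2}E_ex\|\le\sqrt{d_i}\,|x_j|+\sqrt{d_j}\,|x_i|$ and $\|R^{1/2}E_eR\|_F\le\sqrt{d_i}\,d_j+\sqrt{d_j}\,d_i$. Hence, for $N=N_e(M)$ with $\|M\|\le1$ and for $x,y\in\{h_t,m_t\}$,
$$\|RNR\|_{\rm tr}+\|RNx\|\lesssim\delta B_e,\qquad|x^TNy|\lesssim C_e, \tag{6}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm. A jump in a single $i$ changes only $m_t$, by $u\nu R\mathbf e_i$.

**Drift.** The even part of $(I+uP)^{-1}$ is $(I-u^2P^2)^{-1}$. So (5) integrates to $RN_e(I+M_e)R$ with $\|M_e\|\lesssim k_e^2$. When we sum over $e$, the ridge cancels the trace term in (1). Thus
$$\mathcal AR=RJR,\qquad\mathcal Ah_t=RJh_t,\qquad\mathcal Am_t=RJm_t,\qquad J=R-\operatorname{diag}R+\sum_eN_e(M_e). \tag{7}$$
For a unit vector $x$,
$$\sum_e|x^TN_e(M_e)x|\lesssim\sum_{i,j}d_i^2d_jx_j^2\lesssim\delta .$$
Since $J$ is symmetric, $\|J\|\lesssim\delta$.

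**The fourth moment.** Expanding the fourth power gives
$$\operatorname{tr}(R+\Delta R)^4-\operatorname{tr}R^4-4\operatorname{tr}R^3\Delta R\lesssim\|R\Delta R\|_F^2+\|\Delta R\|_F^4 .$$
By (1), $\sum_e\|R^2E_eR\|_F^2\lesssim\delta^4$. Also $\|RE_eR\|_F\le2d_id_j$. Together with (4)–(7), these give $\mathcal A\delta^4\le C\delta^4$. So the stopped process $e^{-Ct}\delta^4$ is a nonnegative supermartingale. It starts at $O(\eta^2)$, and hence $\delta^4$ exceeds $\eta$ with probability $O(\eta)$.

**Inner products.** For $U\in\{R,h_t,m_t\}$, equations (5) and (6) give
$$\Delta U=uU_e+O(u^2\delta B_e),\qquad\|U_e\|\lesssim B_e,\qquad\sum_e\langle y,U_e\rangle^2\lesssim\delta^2\|y\|^2 \tag{8}$$
for every $y$ of the same shape as $U$, again with Frobenius norms. The last bound uses $\sum_e(\operatorname{tr}AE_e)^2\le2\|A\|_F^2$. By the product rule,
$$\mathcal A\langle U,U'\rangle=r\sum_e\langle U_e,U_e'\rangle+O(\delta),\qquad\Gamma\langle U,U'\rangle\lesssim\delta^2 .$$
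Evaluate the sum by (1). The singles add $\nu^2\operatorname{tr}RR'$ when $U=m_t$ and $U'=m_t'$. Each left side $Y$ in (ii) then satisfies
$$\mathcal AY=r(\operatorname{tr}RR')\,Y+O(\delta).$$
The right sides in (ii) solve these equations without the error term. Doob's and Gronwall's inequalities give (ii) up to and including the stopping time. The barrier $K$ is therefore reached with probability $o(1)$, so with probability tending to one no stop occurs.

**Coordinates.** By (5)–(7), $\mathcal A\operatorname{tr}R=O(\delta)$ and $\Gamma\operatorname{tr}R\lesssim\operatorname{tr}R^4+\delta^2$. Doob's inequality controls the trace.

Next, $\sum_e(RE_eR)_{jj}^2\le2d_j^4$, so $\Gamma\operatorname{diag}R\lesssim\delta^2$ and $\mathcal A\|\operatorname{diag}(R-H)\|_F^2\lesssim\delta^2$.

By (8), each coordinate of $h_t$ has variance rate $O(\delta^2)$, and $\sum_e\int\|\Delta h_t\|^4\Pi\lesssim\delta^2$. Hence $\mathcal A\|h_t-h\|_4^4\lesssim\delta^2$, and likewise for $m_t$.

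The last three processes are nonnegative and start at zero, so optional stopping shows that their suprema are $o_P(1)$. This proves (i). Part (iii) follows from (i), (ii) and (2). ∎

## Appendix C: Proofs for Bootstrap Theory

*Proof of Theorem 1.* Use (3) and the flow of one array at unit speed, whose value at time one is the privacy noise.

**The ridge.** Lemma 2(i) gives $\lambda_1-\operatorname{tr}R_1=o_P(1)$. The function in Section 3.1 has slope at least one, so $\hat\lambda-\lambda_1=o_P(1)$. Since $\hat R-R_1=(\lambda_1-\hat\lambda)\hat RR_1$, all of
$$\|\hat R-R_1\|_F,\quad\|\hat h-h_1\|,\quad\|\hat\beta-m_1\|,\quad a^T\hat\beta-F_1,\quad\hat b^T(\hat R-R_1)\hat b \tag{9}$$
are $o_P(1)$.

**Part (a).** By (5)–(7), $\mathcal AF=h_t^TJm_t=O(\delta)$ and
$$\Delta F=uc_{t,e}+u^2q_e+O(|u|^3k_eC_e),\qquad q_e=h_t^TE_eRE_em_t,\qquad|q_e|\lesssim C_e, \tag{10}$$
with $q_e=0$ for singles. For $i<j$,
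$$q_{ij}=R_{jj}h_{t,i}m_{t,i}+R_{ii}h_{t,j}m_{t,j}+R_{ij}(h_{t,i}m_{t,j}+h_{t,j}m_{t,i}).$$
The last term and the entries $q_{ii}$ have $\ell_2$ norm $O(\delta)$. The products of the first two terms sum to $O(\delta^2)$. Therefore
$$\|q\|^2=\|\operatorname{diag}R\|_F^2\,D(h_t,m_t)+O(\delta).$$
Symmetry of $\Pi$ gives $\Gamma F=\|c_t\|^2+\kappa\|q\|^2+O(\delta)$.

Let $\chi(x)=e^{ix}-1-ix+x^2/2$, so that $|\chi'(x)|\le x^2/2$, and fix $\omega$. Replacing $\Delta F$ by $uc_{t,e}$ in $\sum_e\int\chi(\omega\Delta F)\Pi$ costs $O\big(\sum_eC_e(c_{t,e}^2+C_e^2)\big)=O(\delta)$. Restoring the large jumps also costs $O(\delta)$. The resulting sum is $\sum_e\varphi(\omega c_{t,e})$ by the Lévy–Khintchine formula. Thus
$$\mathcal Ae^{i\omega F}=e^{i\omega F}\Big[-\frac{\omega^2}2\big(\|c_t\|^2+\kappa\|q\|^2\big)+\sum_e\varphi(\omega c_{t,e})+O(\delta)\Big].$$
The bracket is bounded before stopping. By Lemmas 1(a) and 2, it differs by $o_P(1)$ from the deterministic function
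$$\gamma(t)=-\frac{\omega^2}2\Big(\frac S{(1-\rho t)^2}-D+\kappa D\sum_jH_{jj}^2\Big)+\sum_e\varphi(\omega c_e).$$
For the stopped flow, $\phi(t)=\mathbb Ee^{i\omega(F_t-F_0)}$ therefore satisfies $\phi(t)=1+\int_0^t\gamma\phi+o(1)$ uniformly in $t$. Gronwall's inequality gives $\phi(1)=\exp(\int_0^1\gamma)+o(1)$. Since $\int_0^1(1-\rho t)^{-2}dt=(1-\rho)^{-1}$, this exponential is the characteristic function of $\mathcal L(c,v)$. Now use $v\asymp1$, (9) and Lemma 1(b).

**Part (b).** By Lemma 2 and (9), up to $o_P(1)$,
$$S(\hat h,\hat\beta)=\frac S{(1-\rho)^2},\quad1+\operatorname{tr}\hat R^2=\frac1{1-\rho},\quad D(\hat h,\hat\beta)=D,\quad\sum_j\hat R_{jj}^2=\sum_jH_{jj}^2 .$$
So $\hat v=v+o_P(1)$. Also $\varepsilon:=\|c(\hat h,\hat\beta)-c\|_\infty=o_P(1)$, and
$$\big|c_e^*-|c_e|\big|\le\varepsilon+\min(|c_e|,\hat t).$$
This suffices when $\hat t\le2\varepsilon$. Otherwise $\|c^*\|^2=\hat v\ge\|c\|^2-o_P(1)$ and $c_e^*\le(|c_e|-\hat t/2)_+$. It follows that
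$$\sum_e\min(c_e^2,\hat t^2/4)\le\|c\|^2-\|c^*\|^2\le o_P(1),$$
which again suffices.

**Part (c).** Apply (a) with $b=a$ and $\nu=0$. In the original units,
$$a^T(\hat R-H)a=O_P(\tau\|h\|^2)=O_P(\eta\,a^THa).$$
For the second claim let $Q_t=(b+w(z_t))^Tm_t$. Its jumps are $-um_t^TE_em_t+O(u^2C_e)$ for pairs and $2u\nu m_{t,i}+u^2\nu^2R_{ii}$ for singles. Hence $\Gamma Q\lesssim1$ and $\mathcal AQ=m_t^TJm_t+\nu^2\operatorname{tr}R$. So $Q_1-Q_0-\nu^2\lambda_1=O_P(1)$. Use (9) and $\lambda_1=\operatorname{tr}\hat R+o_P(1)$, and undo (3). ∎

## Appendix D: Proofs for the Applications

*Proof of Theorem 2.* Let $\Delta=m-\beta=HX^T\mathbf u$, which has covariance $\sigma^2H$. Put
$$\ell^2=\|\beta\|^2+\sigma^2\operatorname{tr}H+\sigma^2/(\tau\eta).$$
Since $a^THa=h^TGh\ge\tau\|h\|^2/\eta$, we have $s^2\gtrsim\tau^2\|h\|^2\ell^2$. Also $\sigma^2\|H\|_F\le\sigma^2/\tau\le\eta\ell^2$. In particular, $x^T\Delta=o_P(\ell)$ for deterministic unit vectors $x$.

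We claim that
$$\|\Delta\|_\infty=o_P(\ell),\qquad\|\Delta\|^2=\sigma^2\operatorname{tr}H+o_P(\ell^2).$$
If $u_i/\sigma$ is bounded, the fourth-moment formulas for independent sums give
$$\mathbb E\|\Delta\|_4^4+\operatorname{Var}\|\Delta\|^2\lesssim\sigma^4\|H\|_F^2\le\eta^2\ell^4 .$$
In general, split $u_i/\sigma$ into a centered bounded part and a centered part of variance at most $\varepsilon$. The second part contributes a vector of mean squared norm at most $\varepsilon\ell^2$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim.

Substituting into the definitions gives
$$\|c(h,m)-c(h,\beta)\|_\infty=o_P(s),\qquad v(h,m)=s^2-\sigma^2a^THa+o_P(s^2). \tag{11}$$
Theorem 1 holds for every sequence $b$, hence uniformly in $b$, so it applies conditionally on $\mathbf u$. By (11) and Lemma 1, the conditional characteristic function of $a^T(\hat\beta-m)$ at $\omega/s$ is within $o_P(1)$ of that of the nonrandom law $\mathcal L(c(h,\beta),s^2-\sigma^2a^THa)$.

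Lindeberg's theorem shows that $a^T\Delta/(\sigma^2a^THa)^{1/2}$ is asymptotically standard normal. Multiply the conditional characteristic function by $e^{i\omega a^T\Delta/s}$ and take expectations. Lemma 1(b) then gives the stated approximation to the law of the error. The approximation to the bootstrap law follows from Theorem 1(b,c), (11) and Lemma 1.

Finally, by Theorem 1(c), the bracket defining $\hat\sigma^2$ equals
$$\mathbf u^T(I-XHX^T)\mathbf u+O_P\big(\tau\|m\|^2+\nu^2/\tau+\operatorname{sd}\zeta\big).$$
Here $\tau\mathbb E\|m\|^2\le\tau\|\beta\|^2+\sigma^2\sqrt p$, so the remainder is $o_P(n\sigma^2)$. The quadratic form has mean $(n-p)\sigma^2$, and its variance is $O(n\sigma^4)$ for bounded errors. The same splitting argument gives $\hat\sigma^2/\sigma^2\to1$. ∎

*Proof of Corollary 1.* Since $p/n\to0$, we have $\|nH-\Omega\|=o_P(\|\Omega\|)$. Thus (A) holds in probability. The quantities $c(h,m)$ and $v(h,m)$ agree with their values at $H=\Omega/n$ up to relative error $o_P(1)$.

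Choose a matrix $A$ with $k\le2$ columns spanning $a,a'$ and satisfying $A^T\Omega A=I$. By the Schur complement property of Wishart matrices, $(A^THA)^{-1}$ is standard Wishart with $n-p+k$ degrees of freedom. The delta method shows that $a^Tm-a^T\Omega a'$ is asymptotically centered normal with variance
$$s_0^2=\big[(a^T\Omega a)(a'^T\Omega a')+(a^T\Omega a')^2\big]/(n-p).$$
Theorem 1(a), applied to the three bilinear forms, gives $\hat s_0^2/s_0^2\to1$. Combine the sampling and privacy errors as in the preceding proof. ∎

*Proof of Proposition 1.* Let $W=V/n$, so that $\|W\|=(2+o_P(1))\sqrt\rho$. The FWS estimate equals $[(I+W)^{-1}]_{11}+O_P(n^{-1/2}+\tau/n)$. A replicate has the same form with $V+V^*$ in place of $V$, which doubles $\rho$.

In case (a),
$$[(I+W)^{-1}]_{11}=1-W_{11}+\|W\mathbf e_1\|^2+O_P(\rho^{3/2})=1+\rho+o_P(\rho).$$
Both percentile endpoints are therefore $1+2\rho+o_P(\rho)$, while the target is $1$.

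In case (b), the Schur complement formula and the semicircle law show that this entry converges to $f(\rho_\infty)$, where $\rho_\infty=\lim\rho$ and $f(x)=(1-\sqrt{1-4x})/(2x)$. The function $f$ is increasing and strictly convex, with $f(0)=1$. The percentile interval shrinks to $f(2\rho_\infty)>1$, and the pivotal interval shrinks to $2f(\rho_\infty)-f(2\rho_\infty)<1$. ∎

## Appendix E: Proof of the Lower Bound

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, under $P_{n,0}$ and for each $t\in\mathbb R$,
$$\log\frac{dP_{n,t}}{dP_{n,0}}=tW_n-\frac{t^2\mathcal I}2+o_P(1),\qquad W_n\rightsquigarrow\mathcal N(0,\mathcal I). \tag{12}$$
Then all randomized estimators $\hat t_n$ satisfy $\sup_t\limsup_nP_{n,t}(|\hat t_n-t|>y)\ge2\Phi(-y\sqrt{\mathcal I})$ for $y>0$.

*Proof of Theorem 3.* Take $b=G\beta$ and normalize as in (3). All eigenvalues of $G$ are then of order $\sqrt p$. Hence $\eta\to0$ and $\sigma^2a^THa\lesssim\sigma^2\operatorname{tr}H\to0$. In case (a), set $v_0=S$.

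Pass to a subsequence along which the worst-case probability in the theorem tends to its lower limit $\pi_*$, and along which $S,D,v_0$ converge. Below, $S,D,v_0,\rho$ denote the limits. Put
$$S_0=S-D,\qquad S_k=S\rho^k\quad(k\ge1).$$
Let $k_0=0$ when proving (b) with $v_0=v$, and let $k_0=1$ otherwise. The sum $v_\infty=\sum_{k\ge k_0}S_k$ is infinite in (a) and equals $v_0$ in (b). For Laplace noise with $k_0=0$, this uses $D\le\max_i|h_i\beta_i|\le\|c\|_\infty\to0$.

**A prior.** Fix a small $T>0$ with $T\rho<1/2$. Let $\theta$ and $\xi$ be independent Lévy arrays at speeds $T$ and $1$, with $\xi_1$ the privacy noise. Put $Y=\theta+\xi$ and
$$G'=G+V(\theta_1)+T(\operatorname{tr}H)I,\qquad b'=b+w(\theta_1).$$
By the Bai–Yin theorem, $\|G'-G\|\le C\sqrt{Tp}$ with probability tending to one. In particular $G/2\preceq G'\preceq2G$. On this event choose $X'$ with Gram matrix $G'$, and set
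$$\beta'=G'^{-1}(b'+Z),\qquad Z\mid\theta\sim\mathcal N\big(0,\sigma^2(2G-G')\big).$$
Then $\|\beta'-\beta\|\le C\sqrt T+o_P(1)$. For small $T$, it follows that $(X',\beta')\in\mathcal U$ with probability tending to one.

Given $\theta$, the vector $Z'=Z+X'^T\mathbf u$ is $\mathcal N(0,2\sigma^2G)$. The release is therefore
$$\hat G=G+T(\operatorname{tr}H)I+V(Y_1),\qquad\hat b=b+w(Y_1)+Z',$$
with $Z'$ independent of $(\theta,\xi)$. On the exceptional event, define the release by this same formula. It is then a randomized function of the path $Y$.

Let $F$ be the flow value for the driver $\theta$. Lemma 2(i) gives $\lambda_1=T\operatorname{tr}H+o_P(1)$. Arguing as in (9), and using $\sigma^2a^THa\to0$, we get
$$a^T\beta'=F_1+o_P(1). \tag{13}$$

**Conditional copies.** Put $\bar\theta=TY/(1+T)$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$. These processes are jointly drivers.

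- In the Laplace case, give each jump of $Y$ two independent Bernoulli$(T/(1+T))$ marks. Then $\theta$ and $\theta'$ collect the jumps with the first and second mark. The four mark patterns define independent Lévy arrays.
- In the Gaussian case, $\theta-\bar\theta$ and $\theta'-\bar\theta$ are Brownian arrays independent of each other and of $Y$.

In both cases,
$$[\theta,\theta']=[\theta,\bar\theta]=[\bar\theta,\bar\theta]=r:=T^2/(1+T). \tag{14}$$

**A direction for tilting.** Fix $N\ge1$ and $\varepsilon\in(0,1)$. Let $\gamma_l=\varepsilon l/(N+1)$ for $1\le l\le N+1$. Solve a Vandermonde system for weights $\pi_l$ whose moments $\Lambda_k=\sum_l\pi_l\gamma_l^k$ satisfy
$$\Lambda_k=0\quad(k<k_0),\qquad\Lambda_k=T^{-k}\quad(k_0\le k\le N).$$
The weights are $O(\varepsilon^{-N})$, so $|\Lambda_k|\le C_{N,T}\,\varepsilon^{k-N}$ for $k>N$.

For $z\in\{\theta,\theta',\bar\theta\}$ put $\mu_s^z=\sum_l\pi_lc_{s-}^{\gamma_lz}$, where the superscript names the driver of the flow. By Lemma 2, $\sup_s\|\mu_s^z\|$ is bounded by a constant with probability tending to one. In the Laplace case, also $\sup_s\|\mu_s^z\|_\infty=o_P(1)$, because either $\Lambda_0=0$ or $\|c\|_\infty\to0$.

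Set $\mu^z_s=0$ whenever one of its flows has ceased to exist or the constant bound fails. In the Laplace case, do the same when $\|\mu_s^z\|_\infty$ exceeds a deterministic sequence tending to zero sufficiently slowly. This modifies $\mu^z$ with probability $o(1)$, and leaves it predictable and a function of $z$ alone.

Integrating Lemma 2(iii) gives $\int_0^1\langle c_s^z,c_s^{z'}\rangle ds\to\sum_kS_k[z,z']^k$. Hence, in probability,
$$\int_0^1\langle\mu^\theta_s,c_s^\theta\rangle ds\to M_1:=\sum_kS_k\Lambda_kT^k,\qquad\int_0^1\langle\mu_s^z,\mu_s^{z'}\rangle ds\to M_2:=\sum_kS_k\Lambda_k^2r^k, \tag{15}$$
where the second limit holds for each of the three pairs in (14).

Put $\mathcal I=M_2/(1+T)$ and $v_N=\sum_{k=k_0}^NS_k$. As $\varepsilon\to0$,
$$M_1\to v_N,\qquad\lim\mathcal I\le v_N . \tag{16}$$
We take $\varepsilon$ small enough that $M_1>0$.

**The likelihood ratio.** Let $\Psi_z$ be the cumulant generating function of one coordinate of $z_1$. For fixed $t$ and large $n$, define
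$$L^z(t)=\exp\Big\{\frac tT\int_0^1\langle\mu_s^z,dz_s\rangle-\int_0^1\sum_e\Psi_z\big(t\mu_{s,e}^z/T\big)\,ds\Big\}.$$
The joint cumulant generating function of two drivers equals its quadratic part up to a fourth-order error near zero. In the Gaussian case there is no error. The bounds on $\mu^z$ therefore imply that $L^z(t)$ has mean one and that each fixed moment of it is bounded for large $n$.

Similarly, $L^z(t)L^{z'}(t)$ is the terminal value of a mean-one exponential martingale with bounded second moment, multiplied by the bounded factor
$$\exp\Big\{\frac{t^2[z,z']}{T^2}\int_0^1\langle\mu_s^z,\mu_s^{z'}\rangle ds+o(1)\Big\}.$$
By (15), $\mathbb EL^z(t)L^{z'}(t)\to e^{t^2\mathcal I}$ for all three pairs in (14). Consequently,
$$\mathbb E\big(\mathbb E[L^\theta\mid Y]-L^{\bar\theta}\big)^2=\mathbb EL^\theta L^{\theta'}-2\mathbb EL^\theta L^{\bar\theta}+\mathbb E(L^{\bar\theta})^2\to0 . \tag{17}$$

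Let $W_n=T^{-1}\int_0^1\langle\mu^{\bar\theta}_s,d\bar\theta_s\rangle$. By (15), $\log L^{\bar\theta}(t)=tW_n-t^2\mathcal I/2+o_P(1)$, with a bounded error term. Thus $\mathbb Ee^{tW_n}\to e^{t^2\mathcal I/2}$ for every $t$, and $W_n\rightsquigarrow\mathcal N(0,\mathcal I)$.

Let $\mathbb P_t$ have density $L^\theta(t)$. This changes only the prior, since $\xi$ keeps its law and stays independent of $\theta$. The law of $Y$ under $\mathbb P_t$ has density $\mathbb E[L^\theta(t)\mid Y]$, so by (17) these laws satisfy (12). The bounded second moment of $L^\theta(t)$ also shows that events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P_t$-probability. In particular, (13), (15) and membership in $\mathcal U$ persist under $\mathbb P_t$.

**The target.** Stop the flow of $\theta$ as in Appendix B, using that driver alone. By Girsanov's theorem, coordinate $e$ has jump intensity $Te^{t\mu^\theta_{s,e}u/T}\Pi(du)$ under $\mathbb P_t$. By (10), the drift of $F$ increases by
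$$T\sum_e\int\Delta F\,\big(e^{t\mu_{s,e}^\theta u/T}-1\big)\Pi(du)=t\langle\mu_s^\theta,c_s^\theta\rangle+o(1).$$
Indeed, the term in $u^3q_e$ vanishes by symmetry. The quadratic remainder of the exponential contributes $O(\|\mu^\theta_s\|_\infty\|\mu^\theta_s\|)$ by Cauchy–Schwarz. In the Gaussian case the increase is exactly $t\langle\mu_s^\theta,c_s^\theta\rangle$.

By (4) and (10), the variance rate of $F$ under $\mathbb P_t$ is at most $CT$ for large $n$, where $C$ does not depend on $T,N,\varepsilon,t$. Chebyshev's inequality, (13) and (15) now give
$$\limsup_n\mathbb P_t\big(|a^T\beta'-a^T\beta-tM_1|>2T^{1/4}\big)\le C\sqrt T .$$

**Conclusion.** An average error probability over $\mathcal U$ is at most the worst-case one. So, for every $t$,
$$\limsup_n\mathbb P_t\big(|\hat\psi-a^T\beta-tM_1|>x\sqrt{v_0}+3T^{1/4}\big)\le\pi_*+C\sqrt T .$$
Applying the Hájek–Le Cam theorem to $(\hat\psi-a^T\beta)/M_1$ yields
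$$\pi_*+C\sqrt T\ge2\Phi\Big(-\big(x\sqrt{v_0}+3T^{1/4}\big)\sqrt{\mathcal I}/M_1\Big).$$
Let $\varepsilon\to0$ using (16), then $N\to\infty$, and finally $T\to0$. We obtain $\pi_*\ge2\Phi(-x\sqrt{v_0/v_\infty})$. The right side equals $1$ in case (a) and $2\Phi(-x)$ in case (b). ∎
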